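\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{o_{\mathbb{P}}(1)}
\newcommand{\toP}{\overset{\mathbb{P}}{\rightarrow}}
\newcommand{\toD}{\overset{\mathcal{D}}{\rightarrow}}
\newcommand{\gh}{\widehat{\gamma}_{1}}
\newcommand{\ph}{\widehat{p}}

\begin{document}

\begin{center}
{\Large\textbf{An elementary proof of asymptotic normality for the
proportional hazard premium estimator under random censoring}}\bigskip
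\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\smallskip

\noindent Soltane, Meraghni and Necir (2016) proposed an estimator of the
excess-of-loss reinsurance premium for censored heavy-tailed risks and studied
it through Brownian bridge approximations. We derive its asymptotic normality
from one exact identity for a censored exponential variable. The proof uses no
empirical process, no stochastic integral and no earlier central limit theorem.
It covers every case allowed by the original hypotheses and needs no
second-order condition on the censoring law. The limiting mean and variance in
the original statement are in error (the variance given there can be negative),
and we obtain their correct values.

\section{\textbf{Introduction}}\label{sec1}

\noindent Consider a non-negative loss $X$ and an independent censoring variable
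$Y$, with continuous distribution functions $F$ and $G$. The data are $n$
independent copies $(Z_j,\delta_j)$ of the pair $Z:=\min(X,Y)$,
$\delta:=\mathbf{1}\{X\leq Y\}$. The tails $\Fb:=1-F$ and $\Gb:=1-G$ are taken
to be regularly varying: for some $\gamma_1,\gamma_2>0$ and all $x>0$,
\begin{equation}\label{RV}
\lim_{t\to\infty}\frac{\Fb(tx)}{\Fb(t)}=x^{-1/\gamma_1}
\quad\text{and}\quad
\lim_{t\to\infty}\frac{\Gb(tx)}{\Gb(t)}=x^{-1/\gamma_2}.
\end{equation}
Put $p:=\gamma_2/(\gamma_1+\gamma_2)$ and $\gamma:=p\gamma_1$. The tail
$\Hb=\Fb\,\Gb$ of $Z$ is then regularly varying with index $-1/\gamma$. We fix
integers $k=k_n$ with
\begin{equation}\label{k}
1<k<n,\qquad k\to\infty,\qquad k/n\to0,
\end{equation}
and let $h=h_n$ be the smallest solution of $\Hb(h)=k/n$.\smallskip

\noindent A reinsurer who covers the part of the loss above a retention level
$R$, and prices it by the proportional hazard principle \citep{Wang96} with risk
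aversion index $\rho\geq1$, charges
\[
\Pi_\rho(R):=\int_R^\infty\left(\Fb(x)\right)^{1/\rho}dx .
\]
This is finite when $\gamma_1<1/\rho$. Write $Z_{1:n}<\dots<Z_{n:n}$ for the
ordered observations and $\delta_{[j:n]}$ for the indicator attached to
$Z_{j:n}$. The estimator of \citet{Hill75}, adapted to censoring by
\citet{BGDF07} and \citet{EFG08}, is
\[
\gh:=\frac{1}{k\ph}\sum_{j=1}^k\log\frac{Z_{n-j+1:n}}{Z_{n-k:n}},
\qquad\text{where }\ph:=\frac1k\sum_{j=1}^k\delta_{[n-j+1:n]},
\]
and the estimator of \citet{KM58} at the threshold is
\[
\Fb_n(Z_{n-k:n}):=\prod_{j=1}^{n-k}\left(1-\frac{\delta_{[j:n]}}{n-j+1}\right).
\]
With $\kappa(g):=\rho g/(1-\rho g)$, \citet{SMN16} estimate the premium by
\[
\widehat{\Pi}_\rho(R):=\kappa(\gh)\,R
\left(\frac{R}{Z_{n-k:n}}\right)^{-1/(\rho\gh)}
\left(\Fb_n(Z_{n-k:n})\right)^{1/\rho}.
\]

\noindent Their proof of asymptotic normality, the only one we know of for this
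estimator, combines the weighted approximations of \citet{CHM86}, a variant of
these for increments, the Kaplan--Meier expansion of \citet{C96} and the
Gaussian representation of $\gh$ due to \citet{BMN15}. It ends with the
evaluation of seven covariance integrals. More recently, and for multivariate
problems, \citet{Bladt26} obtained limit theorems for product-limit estimators
at intermediate levels, and \citet{Necir26} obtained a joint Gaussian limit for
censored Hill-type and Nelson--Aalen estimators. The latter is the result
closest to ours. It already dispenses with a rate condition on the censoring
tail and exhibits the variance $p$ for the logarithm of the survival estimate.
It requires a strictly negative second-order parameter, and is proved by
empirical process methods at a deterministic threshold, followed by a transfer
to the random one.\smallskip

\noindent Here we index the observations by their ranks. Apart from bias and
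negligible terms, the errors of the Hill and Kaplan--Meier estimators then
become sums of the same variables, with non-random weights, over the ranks
$j\leq k$ and $j>k$ respectively. One identity gives their joint limit and shows
that they are asymptotically independent. Thus there is no process to
approximate, no threshold to transfer and no covariance to compute. Beyond basic
probability, we quote only two textbook facts on regular variation.\smallskip

\noindent The devices involved have classical origins. The variables just
mentioned are built from a censored form of the spacings of \citet{Renyi53}. Up
to sign, they are the increments, between successive observations, of the
counting process martingale of \citet{Aalen78} and \citet{Gill80}. The identity
expresses, at an imaginary value of the parameter, that a proportional hazards
likelihood ratio has mean one \citep[see][]{ABGK93}. Obtaining a normal limit
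from a complex product of mean one is the method of \citet{McLeish74}. What we
need of these ideas is proved below.\smallskip

\noindent Section \ref{sec2} contains the theorem and compares it with the
original statement, whose constants have to be corrected. The proof is in
Section \ref{sec3}, and the auxiliary results it calls on are in the Appendix.

\section{\textbf{Main results}}\label{sec2}

\noindent The bias is governed by the usual second-order condition on $F$. It
asks for a constant $\tau_1\leq0$ and a function $A_1(t)\to0$, of constant sign
for large $t$, such that for all $x>0$
\begin{equation}\label{SO}
\lim_{t\to\infty}\frac{\Fb(tx)/\Fb(t)-x^{-1/\gamma_1}}{A_1(t)}
=x^{-1/\gamma_1}\frac{\psi(x)}{\gamma_1},
\qquad \psi(x):=\frac{x^{\tau_1/\gamma_1}-1}{\tau_1}.
\end{equation}
For $\tau_1=0$, read $\psi(x)=\gamma_1^{-1}\log x$.

\begin{theorem}\label{Theo}
Suppose that \eqref{RV}, \eqref{k} and \eqref{SO} hold, with $0<\gamma_1<1/\rho$
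and $\sqrt{k}A_1(h)\to\lambda_1\in\mathbb{R}$. Let $R=R_n$, possibly random,
satisfy $R/h\toP1$. Then, as $n\to\infty$,
\[
\sqrt{k}\,\frac{\widehat{\Pi}_\rho(R)-\Pi_\rho(R)}
{(R/h)^{-1/(\rho\gamma_1)}R\left(\Fb(h)\right)^{1/\rho}}
\toD\mathcal{N}(\mu,\sigma^2),
\]
where
\[
\mu:=\frac{\rho\lambda_1}{(1-p\tau_1)(1-\rho\gamma_1)^2}
-\frac{\rho\lambda_1}{(1-\rho\gamma_1)(1-\rho\gamma_1-\rho\tau_1)}
\]
and
\[
\sigma^2:=\frac{\gamma_1^2}{(1-\rho\gamma_1)^2}
\left(p+\frac{\rho^2}{p(1-\rho\gamma_1)^2}\right).
\]
\end{theorem}

\begin{remark}
The statistic and its normalization are those of Theorem 2.1 of \citet{SMN16},
and the hypotheses are weaker. That theorem also assumes the analogue of
\eqref{SO} for $G$, with a rate function $A_2$, and its proof invokes results
that require $\sqrt{k}A_2(h)=O(1)$. Neither condition is needed here. The choice
$R=Z_{n-k:n}$ is allowed.
\end{remark}

\begin{remark}
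The original statement is false with its printed constants, so the change in
$\mu$ and $\sigma^2$ cannot be avoided. With $b:=\rho/(1-\rho\gamma_1)>1$, the
variance printed there is
\[
\widetilde{\sigma}^2=\frac{\gamma_1^2}{(1-\rho\gamma_1)^2}
\left(p(2-p)+b(p-1)+\frac{b^2(1-2p)}{p}\right).
\]
For $\rho=1$, $\gamma_1=1/4$ and $p=4/5$, one of the Burr models simulated in
that paper, this equals $-16/225$, whereas $\sigma^2=136/405$. In fact
\[
\sigma^2-\widetilde{\sigma}^2
=\frac{\gamma_1^2}{(1-\rho\gamma_1)^2}\left((1-p)(b-p)+2b^2\right)>0
\]
for all admissible parameters. Likewise, Proposition 5.2 of that paper announces
the variance $p(1-p)$ for the Kaplan--Meier term. The covariance limits listed
at the end of its Section 4 actually give $p+2(p^2-p)+(2p+2p^2-4p^2)=p$, which is
the value found below. Finally, the second term of the mean is printed as
$\lambda_1/\{\rho(\gamma_1+\tau_1+\rho-2)(2-\rho-\gamma_1)\}$. This agrees with
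ours when $\rho=1$, but not in general. For instance, its denominator vanishes
at the admissible point $\rho=3/2$, $\gamma_1=1/2$.
\end{remark}

\section{\textbf{Proof}}\label{sec3}

\noindent We first introduce the spacings on which the argument rests. Number
the observations from the top:
\[
V_j:=Z_{n-j+1:n},\qquad d_j:=\delta_{[n-j+1:n]}\quad(1\leq j\leq n),
\qquad T:=V_{k+1}=Z_{n-k:n}.
\]
Let $\Lambda:=-\log\Fb$, with $V_{n+1}:=-\infty$ and $\Lambda(-\infty):=0$, and
put
\[
D_j:=j\left(\Lambda(V_j)-\Lambda(V_{j+1})\right),\qquad 1\leq j\leq n.
\]
By telescoping,
\begin{equation}\label{tele}
\sum_{j\leq k}D_j=\sum_{j\leq k}\left(\Lambda(V_j)-\Lambda(T)\right)
\quad\text{and}\quad
\sum_{j>k}\frac{D_j}{j}=\Lambda(T).
\end{equation}
All the randomness in the limit will come from the two sums
\[
U_n:=\frac1{\sqrt{k}}\sum_{j\leq k}(D_j-d_j)
\quad\text{and}\quad
W_n:=\sqrt{k}\sum_{j>k}\frac{D_j-d_j}{j}.
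\]
Proposition \ref{CLT} shows that they converge jointly to independent
$\mathcal{N}(0,p)$ variables, and that $\ph\toP p$.\smallskip

\noindent Let $\mathcal{F}_j$ be the $\sigma$-field generated by the pairs
$(V_l,d_l)$ with $j<l\leq n$. If $Q$ is the law of $(Z,\delta)$, the ordered
sample has law $n!\,Q^{\otimes n}$ restricted to $\{v_n<\dots<v_1\}$. Fixing the
$n-j$ lowest pairs in this product gives the familiar Markov property of order
statistics:
\begin{itemize}
\item[(M)] Given $\mathcal{F}_j$, with $V_{j+1}=t$, the pairs $(V_l,d_l)$,
$l\leq j$, are distributed as an ordered sample of size $j$ from the law of
$(Z,\delta)$ given $Z>t$.
\end{itemize}
Since $\{Z>t\}=\{X>t\}\cap\{Y>t\}$, the variables $X$ and $Y$ remain independent
given $Z>t$.\smallskip

\noindent The departure of $F$ from a Pareto law is measured by the function
$\psi_t$ defined, for large $t$, by
\begin{equation}\label{psit}
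\log x=\gamma_1\left(\Lambda(tx)-\Lambda(t)\right)+A_1(t)\psi_t(x),\qquad x>0.
\end{equation}
Condition \eqref{SO} says that
$x^{1/\gamma_1}\Fb(tx)/\Fb(t)=1+A_1(t)(\psi(x)/\gamma_1+o(1))$. Taking
logarithms gives $\psi_t(x)\to\psi(x)$. Now apply Proposition \ref{Reg}(ii) to
$f(t)=\pm(\log t-\gamma_1\Lambda(t))$, with the sign of $A_1$, and to
$a=|A_1|/\gamma_1$, $\beta=\tau_1/\gamma_1$. It shows that $|A_1|$ is
asymptotically equivalent to a regularly varying function and that
\begin{equation}\label{unif}
\lim_{t\to\infty}\sup_{x\geq1/2}x^{-\epsilon}|\psi_t(x)-\psi(x)|=0
\quad\text{for every }\epsilon>0.
\end{equation}

\subsection{Proof of Theorem \ref{Theo}}

For $x>0$, the number of observations above $xh$ is binomial with mean
$n\Hb(xh)\sim kx^{-1/\gamma}$, and it exceeds $k$ exactly when $T>xh$.
Chebyshev's inequality therefore gives $T/h\toP1$. Since $h\to\infty$,
Proposition \ref{Reg}(i) yields
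\begin{equation}\label{T}
T\toP\infty,\qquad R/T\toP1,\qquad
\sqrt{k}A_1(T)\toP\lambda_1,\qquad\sqrt{k}A_1(R)\toP\lambda_1.
\end{equation}
The identities below are understood on events of probability tending to one, on
which all their terms are defined.\smallskip

\noindent\textit{The Kaplan--Meier factor.} We have
$\log\Fb_n(T)=\sum_{j>k}d_j\log(1-1/j)$. Moreover
$|\log(1-1/j)+1/j|\leq j^{-2}$ for $j\geq2$, and $\sum_{j>k}j^{-2}\leq1/k$. Hence
the second identity in \eqref{tele} gives
\begin{equation}\label{KM}
\left|\sqrt{k}\log\frac{\Fb_n(T)}{\Fb(T)}-W_n\right|\leq\frac1{\sqrt{k}}.
\end{equation}

\noindent\textit{The tail index.} Take $t=T$ and $x=V_j/T$ in \eqref{psit}, sum
over $j\leq k$ and use the first identity in \eqref{tele}. This gives
\[
\ph\,\sqrt{k}\,(\gh-\gamma_1)
=\gamma_1U_n+\sqrt{k}A_1(T)\cdot\frac1k\sum_{j\leq k}\psi_T(V_j/T).
\]
By (M), given $T=t$, the last average is distributed as the mean of $k$
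independent copies of $\psi_t(Z/t)$ conditioned on $Z>t$. By Lemma
\ref{Lem}(ii) and Chebyshev's inequality, it tends to $p/(1-p\tau_1)$ in
probability. Since $\ph\toP p$ and $U_n$ is bounded in probability, we obtain
\begin{equation}\label{Hill}
\sqrt{k}\,(\gh-\gamma_1)=\frac{\gamma_1}{p}U_n+\frac{\lambda_1}{1-p\tau_1}+\op .
\end{equation}
In particular, $0<\gh<1/\rho$ with probability tending to one.\smallskip

\noindent\textit{The premium.} Write $\Pi_\rho(R)=R(\Fb(R))^{1/\rho}J(R)$, where
\[
J(t):=\int_1^\infty\left(\frac{\Fb(tx)}{\Fb(t)}\right)^{1/\rho}dx.
\]
Using \eqref{psit} with $t=T$ and $x=R/T$, we get the exact formula
\begin{align*}
\log\frac{\widehat{\Pi}_\rho(R)}{\Pi_\rho(R)}
={}&\log\frac{\kappa(\gh)}{\kappa(\gamma_1)}
+\frac1\rho\log\frac{\Fb_n(T)}{\Fb(T)}
-\log\frac{J(R)}{\kappa(\gamma_1)}\\
&+\frac1\rho\left(\frac1{\gamma_1}-\frac1{\gh}\right)\log\frac RT
-\frac{A_1(T)}{\rho\gamma_1}\,\psi_T\!\left(\frac RT\right).
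\end{align*}
Both terms on the second line are $o_{\PP}(k^{-1/2})$, by \eqref{unif},
\eqref{T}, \eqref{Hill} and $\psi(1)=0$. On the first line, we use \eqref{Hill}
and $(\log\kappa)'(\gamma_1)=1/\{\gamma_1(1-\rho\gamma_1)\}$ for the first term,
\eqref{KM} for the second, and Lemma \ref{Lem}(iii) with \eqref{T} for the
third. The result is
\begin{align*}
\sqrt{k}\log\frac{\widehat{\Pi}_\rho(R)}{\Pi_\rho(R)}
={}&\frac{U_n}{p(1-\rho\gamma_1)}+\frac{W_n}{\rho}\\
&+\frac{\lambda_1}{\gamma_1}\left(\frac1{(1-p\tau_1)(1-\rho\gamma_1)}
-\frac1{1-\rho\gamma_1-\rho\tau_1}\right)+\op .
\end{align*}
By Proposition \ref{CLT}, the right-hand side converges in distribution to a
normal law with mean $\mu/\kappa(\gamma_1)$ and variance
\[
\frac1{p(1-\rho\gamma_1)^2}+\frac p{\rho^2}=\frac{\sigma^2}{\kappa(\gamma_1)^2}.
\]
Hence $\sqrt{k}(\widehat{\Pi}_\rho(R)/\Pi_\rho(R)-1)$ has the same limit.
Finally, $R/h\toP1$, $\Fb(R)/\Fb(h)\toP1$ and $J(R)\toP\kappa(\gamma_1)$, so that
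\[
\frac{\Pi_\rho(R)}{(R/h)^{-1/(\rho\gamma_1)}R\left(\Fb(h)\right)^{1/\rho}}
\toP\kappa(\gamma_1).
\]
The theorem follows from Slutsky's lemma.\hfill$\Box$

\section{\textbf{Appendix}}\label{sec4}

\noindent We begin with the two facts on regular variation that we quote. Both
are deterministic.

\begin{proposition}\label{Reg}
Let $f$ be measurable and let $\epsilon>0$.

\noindent$(i)$ If $f>0$ is regularly varying with index $\alpha$, then
$f(tx)/f(t)\to x^\alpha$ locally uniformly in $x>0$, and
$f(tx)/f(t)\leq2x^{\alpha+\epsilon}$ for all large $t$ and all $x\geq1$
(Potter's bound).

\noindent$(ii)$ Suppose that $(f(tx)-f(t))/a(t)\to(x^\beta-1)/\beta$ for all
$x>0$, where $a>0$, $\beta\leq0$, and the limit is read as $\log x$ if
$\beta=0$. Then $a$ is asymptotically equivalent to a regularly varying
function, and
\[
\lim_{t\to\infty}\sup_{x\geq1/2}x^{-\epsilon}
\left|\frac{f(tx)-f(t)}{a(t)}-\frac{x^\beta-1}{\beta}\right|=0.
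\]
\end{proposition}

\begin{proof}
See \citet{deHF06}: Theorem B.1.4 and Proposition B.1.9(5) for $(i)$, and
Theorems B.2.1 and B.2.18 for $(ii)$. The last of these is stated with a
function $a_0\sim a$ in place of $a$. This makes no difference here, because
$x^{-\epsilon}(x^\beta-1)/\beta$ is bounded on $[1/2,\infty)$.
\end{proof}

\noindent The next proposition is the probabilistic core of the paper. It
requires no second-order condition.

\begin{proposition}\label{CLT}
Under \eqref{RV} and \eqref{k}, we have $\ph\toP p$, and $(U_n,W_n)$ converges
in distribution to a pair of independent $\mathcal{N}(0,p)$ variables.
\end{proposition}

\begin{proof}
\textit{An exact identity.} We claim that, for every real $s$ and
$1\leq j\leq n$,
\begin{equation}\label{key}
\E\left[(1+\ii s)^{d_j}e^{-\ii sD_j}\,\middle|\,\mathcal{F}_j\right]=1.
\end{equation}
Condition on $\mathcal{F}_j$, with $V_{j+1}=t$. By (M), the pair $(V_j,d_j)$ is
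distributed as $(\min(X',Y'),\mathbf{1}\{X'\leq Y'\})$. Here $X'$ is the minimum
of $j$ independent copies of $X$ given $X>t$, and $Y'$ is defined in the same
way from $Y$, independently of $X'$. As $F$ is continuous,
$\xi:=j(\Lambda(X')-\Lambda(t))$ is standard exponential. It is independent of
$\zeta:=j(\Lambda(Y')-\Lambda(t))\geq0$, so $\xi\neq\zeta$ almost surely. Since
$\Lambda$ is non-decreasing, $(D_j,d_j)$ is distributed as
$(\min(\xi,\zeta),\mathbf{1}\{\xi\leq\zeta\})$. Given $\zeta=c$, the expectation
in \eqref{key} is therefore
\[
\int_0^c(1+\ii s)e^{-(1+\ii s)x}dx+e^{-(1+\ii s)c}=1,
\]
whatever the value of $c$. This proves the claim.\smallskip

\noindent\textit{A law of large numbers.} Let $N(x):=\sum_{j\leq\min(x,n)}d_j$
and $\pi(t):=\PP(\delta=1\mid Z>t)$. Fix $y\geq1$ and put
$m:=\lfloor ky\rfloor$, which is less than $n$ for large $n$. By (M), given
$\mathcal{F}_m$, the variable $N(m)$ is binomial with parameters $m$ and
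$\pi(V_{m+1})$. Hence
\[
\E\left|N(m)/m-p\right|\leq m^{-1/2}+\E\left|\pi(V_{m+1})-p\right|.
\]
Since $m/n\to0$ and $\Hb>0$ everywhere, $V_{m+1}\toP\infty$, and the bound tends
to zero by Lemma \ref{Lem}(i). Thus $N(ky)/k\to py$ in $L^1$. In particular
$\ph=N(k)/k\toP p$. As $0\leq N(ky)/k\leq y$, dominated convergence also gives,
in $L^1$,
\[
q_n:=k\sum_{j>k}\frac{d_j}{j^2}
=\int_1^\infty\frac{N(ky)-N(k)}{k}\,\frac{2\,dy}{y^3}
\longrightarrow p\int_1^\infty\frac{2(y-1)}{y^3}\,dy=p.
\]

\noindent\textit{The characteristic function.} Fix $u,w\in\mathbb{R}$. Put
$s_j:=u/\sqrt{k}$ for $j\leq k$ and $s_j:=w\sqrt{k}/j$ for $j>k$, so that
$\sum_j|s_j|^3=O(k^{-1/2})$. The pairs $(D_l,d_l)$ with $l>j$ are
$\mathcal{F}_j$-measurable, so we may apply \eqref{key} for $j=1,\dots,n$ in
turn. Together with $\log(1+\ii s)=\ii s+s^2/2+O(|s|^3)$, this gives
\begin{align*}
1&=\E\prod_{j=1}^n(1+\ii s_j)^{d_j}e^{-\ii s_jD_j}\\
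&=\E\left[e^{-\ii(uU_n+wW_n)}
\exp\left\{\tfrac12\left(u^2\ph+w^2q_n\right)+O(k^{-1/2})\right\}\right],
\end{align*}
with a non-random bound on the $O$-term. In the last expectation, the first
factor has modulus one. The second is bounded, because $\ph,q_n\in[0,1]$, and it
tends in probability to $e^{p(u^2+w^2)/2}$, hence also in $L^1$. Therefore
\[
\E\,e^{-\ii(uU_n+wW_n)}\to e^{-p(u^2+w^2)/2},
\]
and L\'evy's continuity theorem completes the proof.
\end{proof}

\noindent It remains to compute three deterministic limits. The first also
appears in Lemma 4.1 of \citet{BMN15}.

\begin{lemma}\label{Lem}
Let $t\to\infty$. Under \eqref{RV},

\smallskip\noindent$(i)$ $\PP(\delta=1\mid Z>t)\to p$.

\smallskip\noindent If moreover \eqref{SO} holds and $\gamma_1<1/\rho$, then

\smallskip\noindent$(ii)$
$\E[\psi_t(Z/t)\mid Z>t]\to\dfrac{p}{1-p\tau_1}$ and
$\E[\psi_t(Z/t)^2\mid Z>t]=O(1)$;

\smallskip\noindent$(iii)$
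$\dfrac1{A_1(t)}\log\dfrac{J(t)}{\kappa(\gamma_1)}\to
\dfrac1{\gamma_1(1-\rho\gamma_1-\rho\tau_1)}$.
\end{lemma}

\begin{proof}
By \eqref{RV}, the law of $(X/t,Y/t)$ given $Z>t$ converges to that of two
independent Pareto variables $X^*$ and $Y^*$, with tails $x^{-1/\gamma_1}$ and
$x^{-1/\gamma_2}$ on $[1,\infty)$. Since $\PP(X^*=Y^*)=0$ and
$\PP(X^*\leq Y^*)=p$, we get $(i)$.

For the other two assertions, note that by \eqref{unif}, for each $\epsilon>0$,
we have $|\psi_t(x)|\leq C_\epsilon x^\epsilon$ for all large $t$ and all
$x\geq1$. Also, an integration by parts gives
\begin{equation}\label{int}
\int_1^\infty\alpha x^{-\alpha-1}\psi(x)\,dx=\frac1{\alpha\gamma_1-\tau_1},
\qquad\alpha>0.
\end{equation}

Potter's bound gives $\PP(Z/t>x\mid Z>t)\leq2x^{-1/\gamma+\epsilon}$. Taking
$3\epsilon<1/\gamma$, we see that the second moments in $(ii)$ are bounded. By
\eqref{unif}, the conditional law of $\psi_t(Z/t)$ converges to that of
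$\psi(\min(X^*,Y^*))$. By uniform integrability the means converge too. Their
limit is \eqref{int} with $\alpha=1/\gamma$, which proves $(ii)$.

Now let $\alpha:=1/\kappa(\gamma_1)=1/(\rho\gamma_1)-1$ and
$r_t(x):=A_1(t)\psi_t(x)/(\rho\gamma_1)$. By \eqref{psit}, we have
$(\Fb(tx)/\Fb(t))^{1/\rho}=x^{-\alpha-1}e^{r_t(x)}$, and hence
\[
\frac{J(t)/\kappa(\gamma_1)-1}{A_1(t)}
=\int_1^\infty\alpha x^{-\alpha-1}\,\frac{e^{r_t(x)}-1}{A_1(t)}\,dx.
\]
Potter's bound for $\Fb$ gives $e^{r_t(x)}\leq2x^\epsilon$. Since
$|e^r-1|\leq|r|\max(1,e^r)$, the integrand is dominated by a constant multiple
of $x^{-\alpha-1+2\epsilon}$, which is integrable when $2\epsilon<\alpha$. By
dominated convergence and \eqref{int}, the integral tends to
\[
\frac1{\rho\gamma_1(\alpha\gamma_1-\tau_1)}
=\frac1{\gamma_1(1-\rho\gamma_1-\rho\tau_1)}.
\]
As $A_1(t)\to0$, this proves $(iii)$.
\end{proof}

\end{document}
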